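# Optimal Approximation Rates for Generalized Spectral Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The density theorem of Kom Samo and Roberts (2015) approximates nonstationary kernels by signed sums of two-frequency spectral components, pointwise and without a rate. We determine how many parameters spectral kernels need to reach uniform error $\varepsilon$ on all $s$-Hölder kernels on a $d$-dimensional cube. The original components need $\varepsilon^{-2d/s+o(1)}$ parameters. With non-negative weights they are not dense at all, and neither are components with any fixed number of frequencies. When the number of frequencies per component may grow, the cost is, up to logarithms, $\varepsilon^{-d/s-d/(s+d)}$ with signed weights and $\varepsilon^{-d/s-2d/(2s+d)}$ with non-negative weights. No other encoding improves on the signed exponent: we show that the metric entropy of positive semi-definite $s$-Hölder kernels is exactly of order $\varepsilon^{-d/s-d/(s+d)}$.

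## 1 Introduction

Learning a covariance function from data requires a parametric family that comes close to the unknown target. A density theorem says that a large enough member of the family will do. It does not say how large, and so it cannot rank competing families. This paper answers the quantitative question for nonstationary spectral kernels. Throughout, *kernel* means a real symmetric positive semi-definite (PSD) function.

**Related work**

Sparse spectrum kernels [12] and spectral mixture kernels [20] model the spectral measure of a stationary kernel. Kom Samo and Roberts [11] extended them to the nonstationary sums

$$
\sum_{r=1}^K\alpha_r\,k^*(\gamma_r\odot x,\gamma_r\odot y)\operatorname{Re}\big(p_r(x)\overline{p_r(y)}\big),\tag{1}
$$

where $p_r(x)=e^{\mathrm i\omega_r^1\cdot x}+e^{\mathrm i\omega_r^2\cdot x}$, the envelope $k^*$ is a fixed kernel with positive values, and $\odot$ is the entrywise product. Their main theorem asserts pointwise density among bounded continuous kernels when the weights $\alpha_r$ are real. Their model takes $\alpha_r>0$, so that (1) is a valid covariance. Ton et al. [16] use the same two-frequency features.

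Shen, Heinonen and Kaski [15] allow any number of frequencies per component, and obtain valid kernels that are pointwise dense among harmonizable kernels. These in turn are pointwise dense among bounded continuous kernels [10]. Jawaid, Karatas and Seewig [7] point out that the approximants of [11] need not be PSD and that their Monte Carlo form is inconsistent. For $d=1$ they construct PSD approximants, with an error bound in terms of the tail and modulus of continuity of a spectral density.

We know of no earlier optimal rate for these nonstationary families. The classical benchmark ignores positive semi-definiteness: $s$-Hölder functions of $2d$ variables have metric entropy of order $\varepsilon^{-2d/s}$ [9]. Positive semi-definiteness is known to speed up eigenvalue decay [14]. At a single scale, it also makes Gram matrices compressible [2], and random projections give entrywise low-rank approximations of matrices of inner products [18]. Our upper bounds build on these ideas.

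Our contribution is the following table. It gives the number of parameters that is necessary and sufficient for uniform error $\varepsilon$ on $s$-Hölder kernels.

| | bounded number of frequencies per component | any number of frequencies per component |
|---|---|---|
| signed weights | $\varepsilon^{-2d/s+o(1)}$ (Th. 3) | $\varepsilon^{-\frac ds-\frac d{s+d}}$ (Th. 4) |
| non-negative weights | no number suffices (Th. 2) | $\varepsilon^{-\frac ds-\frac{2d}{2s+d}}$ (Th. 5) |

The right-hand column is sharp up to logarithms. The targets need not be harmonizable. The lower bounds cover the squared exponential and Matérn envelopes. Except in Th. 2, they assume parameters bounded by an arbitrary fixed power of $1/\varepsilon$.

Section 2.1 gives definitions and intuition. Sections 2.2 and 2.3 treat the two columns of the table. Section 3 gives examples and Section 4 concludes. Full proofs are in the appendices.

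## 2 Approximation by Generalized Spectral Kernels

### 2.1 Intuition and Background

Fix $d\ge1$ and $s>0$. Write $s=s_0+s_1$ with $s_0$ an integer and $0<s_1\le1$. The $C^s$ norm is the maximum of the sup norms of the derivatives of order at most $s_0$ and the $s_1$-Hölder seminorms of those of order $s_0$. Let $\mathcal K_s$ be the set of kernels on $\mathbb R^d$ with $\|k\|_{C^s(\mathbb R^{2d})}\le1$. Errors are measured in the sup norm on $\Omega\times\Omega$, where $\Omega=[1,2]^d$.

The envelope $k^*$ is any continuous kernel with $k^*(0,0)=1$. We write $k^*_\gamma(x,y)=k^*(\gamma\odot x,\gamma\odot y)$ for $\gamma\in(0,\infty)^d$.

**Definition.** A *spectral sum* is a function of the form (1) with $\alpha_r\in\mathbb R$ and

$$
p_r(x)=\sum_{q=1}^{m_r}a_{rq}e^{\mathrm i\omega_{rq}\cdot x},\qquad a_{rq}\in\mathbb C,\quad\omega_{rq}\in\mathbb R^d .
$$

Its $r$-th term is a *component* of *order* $m_r$. Its *size* is $N=\sum_r m_r$, which is the number of real parameters up to a factor depending on $d$. It is *positive* if all $\alpha_r\ge0$, in which case it is a kernel.

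Fix any $B>d/s$. Let $N_m(\varepsilon)$ be the least $N$ such that every $k\in\mathcal K_s$ is within $\varepsilon$ of a spectral sum with size at most $N$, orders at most $m$, and parameters of modulus at most $\varepsilon^{-B}$. We allow $m=\infty$. Define $N_m^+(\varepsilon)$ in the same way with positive sums. Put

$$
\theta=\frac ds+\frac d{s+d},\qquad\theta_+=\frac ds+\frac{2d}{2s+d},\qquad\Lambda=\log(1/\varepsilon),
$$

so that $\theta<\theta_+<2d/s$. All bounds are asserted for sufficiently small $\varepsilon$. The constants $c,C>0$ may change from line to line and may depend on $d,s,k^*,B$.

The upper bounds need nothing more. Each lower bound uses one of the following assumptions, which we check for the standard envelopes in Section 3.

- **(A1)** $k^*(x,y)\ge0$ for all $x,y$.
- **(A2)** $k^*$ is bounded and globally Hölder continuous, with some positive exponent.
- **(A3)** There are disjoint closed cubes $\Omega_1,\Omega_2\subset\Omega$ of positive volume such that $\{k^*_\gamma\}_\gamma$ is bounded in $C^t(\Omega_1\times\Omega_2)$ for every $t$.

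The reason one can beat the exponent $2d/s$ is as follows. Split a kernel into blocks that couple frequencies of size $2^j$ with frequencies of size $2^l$. Each block is a matrix of inner products between vectors of lengths $O(2^{-js/2})$ and $O(2^{-ls/2})$. Such matrices have low rank up to a small entrywise error, by the following theorem.

**Theorem 1** (Carl and Pajor [4]). *Let $S$ be a linear map from $\ell_1^n$ to a Hilbert space, and let $1\le r\le n$. On some subspace of codimension less than $r$, the norm of $S$ is at most $C\|S\|\sqrt{\log(1+n/r)/r}$, where $C$ is absolute.*

The factors of a low-rank block contain many frequencies. Components of bounded order therefore cannot exploit this saving, as we show first.

### 2.2 Components of Bounded Order

**Theorem 2.** *Assume (A1). There are a kernel $k\in\mathcal K_s$ and a finite set $X\subset\Omega$, depending on $\varepsilon$, such that no positive spectral sum with orders at most $c\,\varepsilon^{-d/s}/\Lambda$ is within $\varepsilon$ of $k$ on $X\times X$. This holds whatever the number of components and the magnitude of the parameters. The kernel $k$ is smooth, compactly supported and of rank one.*

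*Proof.* See Appendix B. ∎

Thus the positive-weight model of [11] is not pointwise dense for any envelope allowed there. The threshold is sharp up to $\Lambda$, since orders $C\varepsilon^{-d/s}$ suffice by Th. 5.

**Theorem 3.** *We have $N_2(\varepsilon)\le C\varepsilon^{-2d/s}$, and this is achieved with the original components of [11]. Under (A3), $N_m(\varepsilon)=\varepsilon^{-2d/s+o(1)}$ for every fixed $m\ge2$.*

*Proof.* See Appendix C. ∎

**Remark.** If $k^*(-x,-y)=k^*(x,y)$, every sum of the original components has the same symmetry. For such envelopes the density statement of [11] cannot hold on all of $\mathbb R^d$, even with signed weights. This is why our cube avoids the origin.

### 2.3 Components of Unrestricted Order

**Theorem 4.** *We have $N_\infty(\varepsilon)\le C\varepsilon^{-\theta}$. Under (A2), $N_\infty(\varepsilon)\ge c\,\varepsilon^{-\theta}/\Lambda$. Moreover, the least number $\mathcal N(\varepsilon)$ of sup-norm balls of radius $\varepsilon$ that cover $\mathcal K_s$ on $\Omega\times\Omega$ satisfies*

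$$
c\,\varepsilon^{-\theta}\le\log\mathcal N(\varepsilon)\le C\varepsilon^{-\theta}.
$$

*Proof.* See Appendix D. ∎

The approximants in Th. 4 need not be PSD. Positive sums are, and they also beat the exponent $2d/s$, but they cannot reach $\theta$.

**Theorem 5.** *We have $N^+_\infty(\varepsilon)\le C\varepsilon^{-\theta_+}\Lambda^{d/(2s+d)}$, and this is achieved with orders at most $C\varepsilon^{-d/s}$. Under (A2), $N^+_\infty(\varepsilon)\ge c\,\varepsilon^{-\theta_+}/\Lambda$.*

*Proof.* Sketch of the lower bound: since $\theta_+>\theta$, counting approximants is not enough. We build a target whose fine-scale features are signed averages of its coarse-scale features. A PSD approximant nearly inherits these relations, which turns its entrywise accuracy into accuracy in nuclear norm. Positive components cannot cancel, so most of their mass must lie in a certain random subspace of dimension about $\varepsilon^{-2d/(2s+d)}$. Components of small order stay away from this subspace, and each component of large order supplies only boundedly many of its dimensions. See Appendix E for the full proof. ∎

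## 3 Examples

**Envelopes.** Let $h$ be a squared exponential, Matérn or rational quadratic correlation function. The envelopes $h(x-y)$ and $h(x)h(y)$ are positive, bounded and globally Hölder, so (A1) and (A2) hold.

For (A3), take $\Omega_1=[1,4/3]^d$ and $\Omega_2=[5/3,2]^d$. Each such $h$ is a probability mixture of the functions $e^{-u|\tau|^2}$. Every derivative of the univariate function $e^{-a\tau^2}$ is bounded on $|\tau|\ge1/3$, uniformly in $a\ge0$. Taking products over coordinates and integrating gives (A3).

**Exponents.** The table lists some values. In general $\theta<d/s+1$ and $\theta_+<d/s+2$, so the exponent of the original family is nearly halved when $d/s$ is large.

| $(d,s)$ | bounded order, signed | any order, positive | any order, signed |
|---|---|---|---|
| $(1,1)$ | $2$ | $5/3$ | $3/2$ |
| $(1,2)$ | $1$ | $9/10$ | $5/6$ |
| $(2,1)$ | $4$ | $3$ | $8/3$ |
| $(3,1)$ | $6$ | $21/5$ | $15/4$ |

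## 4 Conclusion

We have replaced pointwise density by uniform rates with optimal exponents. Positive semi-definiteness of the target makes approximation polynomially cheaper, provided components may contain many frequencies. Requiring every component to be PSD gives back a polynomial part of this gain.

These are worst-case approximation results, and they do not address how parameters are learned. Logarithmic gaps remain in the size bounds of Th. 4 and Th. 5, and a sub-polynomial gap in Th. 3. We also leave open whether a tractable family of valid kernels, necessarily of a different form from positive spectral sums, attains the exponent $\theta$.

---

# Appendix

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the operator, Frobenius and nuclear norms. Besides Th. 1, we use three standard results.

- **Sign patterns** ([19], in the form given in [1]). If $n\ge v$, then $n$ real polynomials of degree at most $D$ in $v$ variables realize at most $(8eDn/v)^v$ sign patterns in $\{-,0,+\}^n$.
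- **Random projection** [8]. Given $n$ vectors of norm at most $\rho$ and $0<\delta\le\rho^2$, there are $n$ vectors in dimension at most $C\rho^4\delta^{-2}\log(2n)$ whose Gram matrix is entrywise within $\delta$ of theirs.
- **Matrix Chernoff bound** [17]. Let $w_y\in\mathbb R^q$ be independent with $\|w_y\|^2\le2$, and let $S=\sum_y w_yw_y^T$. If $\mathbb ES\preceq\mu I$, then $\mathbb P(\|S\|>2\mu)\le qe^{-\mu/6}$. If $\mathbb ES\succeq\mu I$, then $\mathbb P(\lambda_{\min}(S)<\mu/2)\le qe^{-\mu/16}$.

## Appendix A: Reductions to Matrices

### A.1 Dyadic blocks

This is the usual discretization of a smoothness class (compare [13]), applied to a feature map.

Let $k\in\mathcal K_s$. Fix $\chi\in C_c^\infty((1/2,5/2)^d)$ equal to 1 on $\Omega$. Let $g$ be the $2\pi$-periodization of $\chi(x)\chi(y)k(x,y)$ in all variables. Then $g$ is a kernel, $g=k$ on $\Omega\times\Omega$, and $\|g\|_{C^s}\le C$. Write $g(x,y)=\langle\phi(x),\phi(y)\rangle$, where $\phi$ is a continuous periodic map into a real Hilbert space.

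Fix an even real $\eta\in C_c^\infty((-1,1)^d)$ equal to 1 on $[-1/2,1/2]^d$. Let $S_j$ multiply the Fourier coefficient at $\xi\in\mathbb Z^d$ by $\eta(2^{-j}\xi)$. This is convolution with a dilate of a Schwartz function that has integral 1 and vanishing higher moments. So the $S_j$ are uniformly bounded in sup norm, and Taylor's formula gives $\|f-S_jf\|_\infty\le C2^{-js}\|f\|_{C^s}$.

Put $\Delta_0=S_0$, $\Delta_j=S_j-S_{j-1}$ and $\phi_j=\Delta_j\phi$. Define

$$
g^J=(S_J\otimes S_J)g=\sum_{j,l\le J}g_{jl},\qquad g_{jl}(x,y)=(\Delta_j\otimes\Delta_l)g(x,y)=\langle\phi_j(x),\phi_l(y)\rangle .
$$

Applying the estimates above in one variable at a time gives

$$
\|g-g^J\|_\infty\le C2^{-Js},\qquad\|g_{jl}\|_\infty\le C2^{-s\max(j,l)},\qquad\|\phi_j(x)\|^2=g_{jj}(x,x)\le C2^{-js}.\tag{2}
$$

Let $X_j$ be the uniform grid on the torus with $n_j=2^{(j+2)d}$ points. For $w\in\mathbb R^{X_j}$ set

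$$
I_jw(x)=\frac1{n_j}\sum_{z\in X_j}w(z)F_j(x-z),\qquad F_j(x)=\sum_\xi\eta(2^{-j-1}\xi)e^{\mathrm i\xi\cdot x}.
$$

Then $I_jw$ is a real trigonometric polynomial with at most $n_j$ frequencies. Poisson summation gives $|F_j(x)|\le C2^{jd}(1+2^j\operatorname{dist}(x,2\pi\mathbb Z^d))^{-d-1}$, so $\|I_jw\|_\infty\le C\|w\|_\infty$.

If $f$ has only frequencies $|\xi|_\infty\le2^j$, then $I_j(f|_{X_j})=f$, because the grid integrates $f(z)F_j(x-z)$ exactly. In particular $g_{jl}=(I_j\otimes I_l)G_{jl}$, where $G_{jl}$ is the matrix of values of $g_{jl}$ on $X_j\times X_l$.

For each upper bound it suffices to reach error $C2^{-Js}$ with the envelope replaced by 1. Indeed, we then choose $2^J\asymp\varepsilon^{-1/s}$ to make this error at most $\varepsilon/2$, and multiply the whole sum by a single $k^*_\gamma$. As $k^*_\gamma\to1$ uniformly on $\Omega\times\Omega$ when $\gamma\to0$, the added error is at most $\varepsilon/2$ for small $\gamma$. All parameters in our constructions are $O(2^{Jd})$, hence at most $\varepsilon^{-B}$.

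### A.2 Interpolation

**Lemma 6.** *There are constants $c_0,c_1>0$, depending only on $d$ and $s$, with the following properties.*

*(a) Let $z_a\in\Omega$ be the centres of finitely many disjoint open cubes of sides $h_a\le1$. Every PSD matrix $G$ with $|G_{ab}|\le c_0\min(h_a,h_b)^s$ equals $(k(z_a,z_b))_{a,b}$ for some $k\in\mathcal K_s$.*

*(b) Let $0<\lambda\le\mu$, $1\le M\le c_1\mu^{-d/s}$ and $1\le n\le c_1\lambda^{-d/s}$. There are $M$ "coarse" and $n$ "fine" points in $\Omega$ with the following property. Every PSD matrix indexed by them, with coarse–coarse entries at most $\mu$ and all other entries at most $2\lambda$ in modulus, is the matrix of values of some $k\in\mathcal K_s$.*

*Proof.* Take $\varphi\in C_c^\infty((-1/2,1/2)^d)$ with $\varphi(0)=1$, and set

$$
k(x,y)=\sum_{a,b}G_{ab}\,\varphi\Big(\frac{x-z_a}{h_a}\Big)\varphi\Big(\frac{y-z_b}{h_b}\Big).
$$

This is a kernel with the required values. Its terms have disjoint supports and $C^s$ norms at most $Cc_0$. A Hölder difference involves at most two terms, so $\|k\|_{C^s}\le2Cc_0$, which proves (a) for small $c_0$.

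For (b), place $M$ cubes of side $(2\mu/c_0)^{1/s}$ in one half of $\Omega$, and $n$ cubes of side $(2\lambda/c_0)^{1/s}$ in the other. They fit if $c_1$ is small. ∎

### A.3 Rounding

Rounding polynomially bounded parameters is a standard device; see for instance [6].

Assume (A2), and consider a spectral sum of size at most $\varepsilon^{-2d/s}$ with parameters bounded by $\varepsilon^{-B}$. On $\Omega\times\Omega$ it is a Hölder function of its parameters, with constant at most $\varepsilon^{-C}$. So for a large constant $B'$, rounding every real parameter up to a multiple of $\varepsilon^{B'}$ changes the sum by at most $\varepsilon$. This preserves the orders and positivity. We call the result *rounded*.

Each real parameter now takes at most $e^{C\Lambda}$ values. Hence there is a constant $C_1$ such that there are at most

- $e^{C_1\Lambda}$ rounded vectors $\gamma$,
- $e^{C_1m\Lambda}$ rounded components of order at most $m$,
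- $e^{C_1N\Lambda}$ rounded sums of size at most $N$.

The restriction to size at most $\varepsilon^{-2d/s}$ is harmless, since larger sizes already satisfy our lower bounds.

## Appendix B: Proof of Th. 2

Let $\lambda=8\varepsilon$, $L=\lfloor(c_0/\lambda)^{1/s}\rfloor$ and $n=L^d$. Let $X\subset\Omega$ be a grid of points $x_z=x_0+z/L$, with $z\in\{0,\dots,L-1\}^d$.

**Few sign patterns.** Let $u$ be the real or imaginary part of a function $p_r$ of order at most $m$. Then

$$
u(x_z)=\operatorname{Re}\sum_{q\le m}b_q\,\zeta_{q1}^{z_1}\cdots\zeta_{qd}^{z_d}
$$

for some complex numbers $b_q,\zeta_{qj}$. These are $n$ polynomials of degree at most $dL$ in $2(d+1)m$ real variables. If $m\le c\,\varepsilon^{-d/s}/\Lambda$ with $c$ small, they have at most $e^{Cm\log L}\le e^{n/16}$ sign patterns. Replace zeros by $+1$ to obtain a set $\Sigma\subset\{\pm1\}^n$.

For a uniformly random $f\in\{\pm1\}^n$ and a fixed $\sigma$, Hoeffding's inequality gives $\mathbb P(|f\cdot\sigma|>n/2)\le2e^{-n/8}$. So we may fix $f$ with $|f\cdot\sigma|\le n/2$ for all $\sigma\in\Sigma$. The construction in Lemma 6(a) gives a smooth, compactly supported, rank-one $k\in\mathcal K_s$ whose matrix on $X$ is $\lambda ff^T$.

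**A separating inequality.** The next step is analogous to the dual description of matrices of bounded factor width [3]. On $X$, a positive component is a sum of two PSD matrices of the form

$$
A_{zw}=\alpha\,k^*_\gamma(x_z,x_w)\,u(x_z)u(x_w),\qquad\alpha\ge0 .
$$

By (A1), $A_{zw}=\sigma_z\sigma_w|A_{zw}|$ for some $\sigma\in\Sigma$. The sets $T_\pm=\{z:f_z\sigma_z=\pm1\}$ each have at most $3n/4$ elements. Dropping the non-positive terms and using $|A_{zw}|\le(A_{zz}+A_{ww})/2$, we get

$$
f^TAf\le\sum_{z,w\in T_+}|A_{zw}|+\sum_{z,w\in T_-}|A_{zw}|\le\tfrac34\,n\operatorname{tr}A .
$$

The inequality $f^TAf\le\frac34n\operatorname{tr}A$ is linear in $A$, so it holds for the matrix of every positive sum with orders at most $m$. If that matrix were entrywise within $\varepsilon$ of $8\varepsilon ff^T$, we would have $7\varepsilon n^2\le\frac34\cdot9\varepsilon n^2$, which is false. ∎

## Appendix C: Proof of Th. 3

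**Upper bound.** Since $g(-x,-y)=0$ on $\Omega\times\Omega$, the trigonometric polynomial $g^J(x,y)+g^J(-x,-y)$ is within $C2^{-Js}$ of $k$ there. It is real, even and symmetric. It is therefore a combination, with bounded real coefficients, of at most $C2^{2Jd}$ functions

$$
\cos(a\cdot x-b\cdot y)+\cos(b\cdot x-a\cdot y)=E_{ab}-\tfrac14E_{aa}-\tfrac14E_{bb}.
$$

Here $E_{ab}=\operatorname{Re}(p(x)\overline{p(y)})$ with $p(x)=e^{\mathrm ia\cdot x}+e^{\mathrm ib\cdot x}$; this identity is taken from [11]. The bound follows from A.1.

**Lower bound.** We use the classical fact that short exponential sums have Hankel matrices of low rank.

Let $\lambda=4\varepsilon$ and $L=\lfloor c\,\varepsilon^{-1/s}\rfloor$. For small $c$ we can place grids $x_z=x_0+hz$ in $\Omega_1$ and $y_z=y_0+hz$ in $\Omega_2$, indexed by $z\in\{0,\dots,2L-2\}^d$, such that $\lambda\le c_0h^s$ and the cubes of side $h$ around all these points are disjoint.

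For a function $F$ on $\{0,\dots,2L-2\}^{2d}$, let $\mathsf H(F)$ be the matrix $(F(Z+Z'))$ indexed by $Z,Z'\in\{0,\dots,L-1\}^{2d}$. It has $n=L^{2d}$ rows.

For $F_0(Z)=e^{\mathrm i\pi|Z|^2/L}$, this is the Fourier matrix $(e^{2\pi\mathrm iZ\cdot Z'/L})$ multiplied on both sides by a diagonal unitary matrix. It has operator norm $\sqrt n$ and Frobenius norm $n$. Hence one of $F=\operatorname{Re}F_0$ and $F=\operatorname{Im}F_0$ satisfies

$$
\|\mathsf H(F)\|^2\le n,\qquad\|\mathsf H(F)\|_F^2\ge n^2/2 .
$$

If a matrix of rank $\rho$ is entrywise within $1/2$ of $\mathsf H(F)$, the Eckart–Young theorem gives $n^2/2-\rho n\le n^2/4$. Thus

$$
\rho\ge n/4.\tag{3}
$$

Writing $Z=(z,w)$, we have $F(z,w)=\cos(\pi|z|^2/L+\pi|w|^2/L-\tau)$ with $\tau\in\{0,\pi/2\}$. This is the inner product of two planar unit vectors, one depending only on $z$ and the other only on $w$. Lemma 6(a), applied to $\lambda$ times the Gram matrix of all these vectors, gives $k\in\mathcal K_s$ with $k(x_z,y_w)=\lambda F(z,w)$.

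Suppose a spectral sum with size $N\le\varepsilon^{-2d/s}$, orders at most $m$ and parameters at most $\varepsilon^{-B}$ is within $\varepsilon$ of $k$. Fix $\beta>0$ and let $D=\lceil\varepsilon^{-\beta}\rceil$. By (A3) and Jackson's theorem, on $\Omega_1\times\Omega_2$ each $k^*_\gamma$ is within $C_tD^{-t}$ of a polynomial of degree less than $D$ in each variable. Substituting these polynomials changes the sum by at most $mN\varepsilon^{-3B}C_tD^{-t}$. For a large fixed $t$ and small $\varepsilon$, this is at most $\varepsilon$.

The new sum is within $\lambda/2$ of $k$. It consists of at most $2\sum_rm_r^2\le2mN$ terms, each a polynomial times an exponential. Expanding such a term at $Z+Z'$ in monomials of $Z$ shows that its Hankel matrix has rank at most $D^{2d}$. By (3), $2mND^{2d}\ge L^{2d}/4$, so $N\ge(c/m)\,\varepsilon^{-2d/s+2d\beta}$. Since $\beta$ is arbitrary, the theorem follows. ∎

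## Appendix D: Proof of Th. 4

**Lemma 7.** *Let $0\le\vartheta<1$ and $\delta>0$. Let $G=(\langle u_a,v_b\rangle)$ have $n$ rows, with $\max_a\|u_a\|\cdot\max_b\|v_b\|\le\rho$. Then $G$ is entrywise within $\delta$ of a matrix of rank at most $C_\vartheta\,n^{1-\vartheta}(\rho/\delta)^{2\vartheta}$.*

*Proof.* The case $\vartheta=0$ is trivial. Otherwise, rescale so that $\rho=1$ and $\|u_a\|,\|v_b\|\le1$. Let $r$ be the ceiling of the claimed bound. If $r>n$ there is nothing to prove.

Apply Th. 1 to $Sz=\sum_az_au_a$, and use $\log(1+x)\le Cx^{(1-\vartheta)/\vartheta}$ for $x\ge1$. If $C_\vartheta$ is large enough, we obtain a subspace $E\subset\mathbb R^n$ of dimension less than $r$ such that $\|Sz\|\le\delta\|z\|_1$ on $E^\perp$. By duality, the sup-norm distance from the column $S^*v_b$ to $E$ is

$$
\sup\{\langle v_b,Sz\rangle:z\in E^\perp,\ \|z\|_1\le1\}\le\delta .
$$

Replace each column by a nearest point of $E$. ∎

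**Upper bound on the size.** Let $j_*=Js/(s+d)$, so that $(J-j_*)s=j_*d$ and $(J+j_*)d=Js\theta$. For $0\le j\le l\le J$ put

$$
b_{jl}=|j-j_*|+J-l,\qquad\delta_{jl}=2^{-Js}(1+b_{jl})^{-3}.
$$

Only $O(1+q)$ pairs have $b_{jl}\in[q,q+1)$, so $\sum\delta_{jl}\le C2^{-Js}$.

By (2), Lemma 7 applies to $G_{jl}$ with $\rho=C2^{-(j+l)s/2}$. It gives a matrix $\tilde G_{jl}$ within $\delta_{jl}$ of $G_{jl}$, of rank at most $r_{jl}$. Here $r_{jl}\le n_j$ is an integer independent of $k$, and

$$
r_{jl}\,n_l\le C\,2^{Js\theta}(1+b_{jl})^6\;2^{(j-j_*)(d-\vartheta(s+d))}\;2^{-(J-l)(d-\vartheta s)}.
$$

For $j\le j_*$ take $\vartheta=0$. For $j>j_*$ take a fixed $\vartheta$ with $d/(s+d)<\vartheta<\min(1,d/s)$. In both cases,

$$
r_{jl}\,n_l\le C\,2^{Js\theta}\,2^{-cb_{jl}}.\tag{4}
$$

Let $\tilde g_{jl}=(I_j\otimes I_l)\tilde G_{jl}$, and define

$$
\tilde g(x,y)=\sum_{j<l}\big(\tilde g_{jl}(x,y)+\tilde g_{jl}(y,x)\big)+\frac12\sum_j\big(\tilde g_{jj}(x,y)+\tilde g_{jj}(y,x)\big).\tag{5}
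$$

Then $\|\tilde g-g^J\|_\infty\le C\sum\delta_{jl}\le C2^{-Js}$.

By the singular value decomposition, $\tilde g_{jl}$ is a sum of at most $r_{jl}$ products $f\otimes h$. The factors are real trigonometric polynomials with coefficients $O(n_J)$, and their frequencies lie in a common set of size at most $n_l$. The identity

$$
f\otimes h+h\otimes f=\tfrac12(f+h)\otimes(f+h)-\tfrac12(f-h)\otimes(f-h)
$$

turns (5) into a spectral sum of size at most $2\sum r_{jl}n_l$. By (4) this is at most $C2^{Js\theta}\le C\varepsilon^{-\theta}$.

**Upper bound on the entropy.** Fix a block and abbreviate $r=r_{jl}$, $\delta=\delta_{jl}$, $b=b_{jl}$. We cover the possible matrices $\tilde G_{jl}$. If $r=0$, the zero matrix suffices. Otherwise, by (2) their entries are bounded by $A=C2^{-ls}\ge\delta$, and $\log(A/\delta)\le C(1+b)$.

Choose among the columns of $\tilde G_{jl}$ a basis of the column space that has maximal volume. By Cramer's rule, every column is a combination of this basis with coefficients in $[-1,1]$. Round the entries of the basis to multiples of $\delta/r$. There are at most $(CrA/\delta)^{rn_j}$ outcomes.

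Every column is then within $\delta$ of the sup-norm ball of radius $2A$ in the span of the rounded basis. This span has dimension at most $r$, so the ball has a $\delta$-net of size $(CA/\delta)^r$. Hence, as $k$ ranges over $\mathcal K_s$, the matrices $G_{jl}$ have an entrywise $3\delta$-cover whose log-cardinality is at most

$$
Cr\,n_l(1+b)+r\,n_j\log r .
$$

Now $\log r\le CJ\le C(J-j_*)\le C(b+l-j)$, and $n_j(l-j)\le Cn_l$. So the second term is also at most $Crn_l(1+b)$.

By (4), the sum of these bounds over all blocks is at most $C2^{Js\theta}$. Inserting the covers into (5) gives a cover of $\mathcal K_s$ of radius $C2^{-Js}$. Thus $\log\mathcal N(\varepsilon)\le C\varepsilon^{-\theta}$.

**Lower bounds.** Let $\lambda=2\varepsilon$ and $n=\lfloor c_1\lambda^{-d/s}\rfloor$. Let $M$ be the largest integer with $M\le c_1(M\lambda)^{-d/s}$, so that $M\asymp\varepsilon^{-d/(s+d)}$.

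For any $\sigma_1,\dots,\sigma_n\in\{\pm1\}^M$, consider the Gram matrix of the vectors

$$
\sqrt{\lambda M}\,e_a\quad(a\le M),\qquad\sqrt{\lambda/M}\,\sigma_y\quad(y\le n).
$$

It satisfies Lemma 6(b) with $\mu=M\lambda$, and its coarse–fine entries are $\lambda\sigma_y(a)$. This gives $2^{Mn}$ members of $\mathcal K_s$ at mutual distance at least $4\varepsilon$. Hence $\log\mathcal N(\varepsilon)\ge c\,\varepsilon^{-\theta}$.

Finally, assume (A2). By A.3, the rounded sums of size at most $N_\infty(\varepsilon)$ form a $2\varepsilon$-cover of $\mathcal K_s$. So $C_1\Lambda N_\infty(\varepsilon)\ge\log\mathcal N(2\varepsilon)\ge c\,\varepsilon^{-\theta}$. ∎

## Appendix E: Proof of Th. 5

### E.1 Upper bound

Let $j_0=\lceil(2Js+\log_2J)/(2s+d)\rceil$, which is at most $J$ for large $J$. Let $Q$ be the orthogonal projection onto the span of the values of $S_{j_0}\phi$. Its rank is at most $n_{j_0}$. Put

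$$
\psi=(I-Q)S_J\phi=(I-Q)\sum_{j_0<j\le J}\phi_j .
$$

By (2), $\|\psi(x)\|^2\le C2^{-j_0s}$. Also

$$
g^J(x,y)=\langle QS_J\phi(x),QS_J\phi(y)\rangle+\langle\psi(x),\psi(y)\rangle .
$$

Apply random projection to the vectors $\psi(z)$, $z\in X_J$, with $\delta=2^{-Js}$. This gives bounded vectors $w(z)$ in dimension at most $CJ2^{2(J-j_0)s}\le C2^{j_0d}$. Let $\tilde\psi=I_Jw$, defined coordinate by coordinate. Since $I_J\otimes I_J$ is bounded in sup norm and reproduces $\langle\psi(x),\psi(y)\rangle$,

$$
|\langle\tilde\psi(x),\tilde\psi(y)\rangle-\langle\psi(x),\psi(y)\rangle|\le C2^{-Js}\quad\text{for all }x,y .
$$

Take as the functions $p_r$ the coordinates of $QS_J\phi$ and of $\tilde\psi$, with all weights equal to 1. There are at most $C2^{j_0d}\le C(J2^{2Js})^{d/(2s+d)}$ of them, each of order at most $n_J\le C\varepsilon^{-d/s}$. By A.1, this proves the upper bound.

### E.2 A random target

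Let $\beta\in(0,1)$ be a small absolute constant, fixed in E.4. Put $\lambda=2\varepsilon/\beta^2$ and $n=\lfloor c_1\lambda^{-d/s}\rfloor$. Let $t$ be the largest power of two with $2t^2\le c_1(t\lambda)^{-d/s}$, and let $R=t^2$. Then

$$
n\asymp\varepsilon^{-d/s},\qquad R\asymp\varepsilon^{-2d/(2s+d)} .
$$

Thus $nR\asymp\varepsilon^{-\theta_+}$, and $n/R$ grows like a positive power of $1/\varepsilon$. Fix the $2R$ coarse and $n$ fine points given by Lemma 6(b) with $\mu=t\lambda$.

Let $H$ be an orthogonal $R\times R$ Hadamard matrix, with entries $\pm1/t$. Let $U=[\,I\ \ H\,]$, so that $UU^T=2I$.

Partition $\{1,\dots,2R\}$ into $t$ groups of size $2t$. In each group $q$ choose a uniform index $i_q$ and a uniform sign $\sigma_q$, all independently. Set

$$
z=t^{-1/2}\sum_{q=1}^t\sigma_qe_{i_q},\qquad v=Uz .
$$

Then $\|z\|_2=1$, $\|z\|_1=\sqrt t$ and $\|v\|^2\le2$. Also $\mathbb Ezz^T=I/(2R)$ and $\mathbb Evv^T=I/R$. The matrix $U^TU$ has unit diagonal and off-diagonal entries of modulus at most $1/t$, so $\|U^Tv\|_\infty\le2t^{-1/2}$.

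Let $Z$ have $n$ independent columns $z_y$ distributed as $z$. Let $V=UZ$, with columns $v_y$. Let $G$ be the Gram matrix of the columns of $[\,\sqrt t\,U\ \ V\,]$. Its coarse–coarse entries are at most $t$ in modulus, and its other entries are at most 2. By Lemma 6(b), $\lambda G$ is the matrix of values of some $k\in\mathcal K_s$.

Let $P$ be the orthogonal projection of $\mathbb R^n$ onto the row space of $V$, and let $P^\perp=I-P$. Put $m_0=n/(4000\,C_1\Lambda)$ and $c_2=10^{-3}$.

### E.3 What a single component can contribute

**Lemma 8.** *With probability tending to 1 as $\varepsilon\to0$, the following hold.*

*(i) $\|Z\|^2\le n/R$ and $\frac n{2R}I\preceq VV^T\preceq\frac{2n}RI$.*

*(ii) For every rounded positive component, its matrix $A$ on the fine points satisfies $\operatorname{tr}A\le2\operatorname{tr}(P^\perp A)+32\|A\|$.*

*(iii) If that component has order at most $m_0$, then $\operatorname{tr}A\le2c_2^{-2}\operatorname{tr}(P^\perp A)$.*

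*Proof of (i).* The matrix Chernoff bound gives $\frac n{4R}I\preceq ZZ^T\preceq\frac nRI$, except with probability at most $4Re^{-n/(32R)}$. Now use $UU^T=2I$.

*Proof of (ii).* Fix a rounded $\gamma$, and let $\kappa$ be the matrix of $k^*_\gamma$ on the fine points. A positive component with this envelope is a sum of two matrices $D\kappa D$, with $D$ real and diagonal. Absorbing a fixed diagonal factor into $D$, we may assume that $\kappa$ is PSD with unit diagonal.

Split $\kappa=\kappa'+\kappa''$ spectrally, with $\kappa'$ carrying the eigenvalues greater than $n/8$. Then $\operatorname{rank}\kappa'\le8$ and $\|\kappa''\|\le n/8$. Write $\kappa''$ as the Gram matrix of vectors $\psi_y\in\mathbb R^n$, which have norm at most 1.

The entrywise product $(V^TV)\odot\kappa''$ is the Gram matrix of the independent vectors $w_y=v_y\otimes\psi_y$. These satisfy $\|w_y\|^2\le2$ and

$$
\mathbb E\sum_yw_yw_y^T=\frac1RI\otimes\sum_y\psi_y\psi_y^T\preceq\frac n{8R}I .
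$$

So $\|(V^TV)\odot\kappa''\|\le n/(4R)$, except with probability at most $nRe^{-n/(48R)}$. This probability still tends to 0 after a union bound over the $e^{C_1\Lambda}$ values of $\gamma$.

By (i), $P\preceq(2R/n)V^TV$. Hence, simultaneously for all $D=\operatorname{diag}(u)$,

$$
\operatorname{tr}(PD\kappa''D)\le\frac{2R}n\,u^T\big((V^TV)\odot\kappa''\big)u\le\tfrac12\|u\|^2=\tfrac12\operatorname{tr}(D\kappa D).
$$

Also $\operatorname{tr}(PD\kappa'D)\le\operatorname{tr}(D\kappa'D)\le8\|D\kappa D\|$. Therefore

$$
\operatorname{tr}(D\kappa D)\le2\operatorname{tr}(P^\perp D\kappa D)+16\|D\kappa D\| .
$$

Adding this for the two matrices, each of norm at most $\|A\|$, proves (ii).

*Proof of (iii).* **Step 1: anti-concentration.** We claim that for every unit vector $a\in\mathbb R^R$ and every $\tau\in\mathbb R$,

$$
\mathbb P\big(|\sqrt R\,\langle a,v\rangle-\tau|\ge1/8\big)\ge1/128.\tag{6}
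$$

We begin with the uncertainty argument of Donoho and Stark [5]. Let $b=U^Ta=(b_1,b_2)$, where $b_1=a$ and $b_2=H^Ta$ are unit vectors. Write $b=b'+b''$, where $b''$ keeps the entries whose square exceeds $2/t$. Each half of $b''$ has at most $t/2$ non-zero entries, so its $\ell_1$ norm is at most $\sqrt{t/2}$. Hence

$$
1=b_1^THb_2\le t^{-1}\|b_1''\|_1\|b_2''\|_1+\|b_1'\|+\|b_2'\|\le\tfrac12+\|b_1'\|+\|b_2'\| ,
$$

which gives $\|b'\|^2\ge1/8$.

We have $\sqrt R\langle a,v\rangle=Y'+Y''$, where $Y'=\sqrt t\sum_q\sigma_qb'(i_q)$ and $Y''$ is defined likewise from $b''$. The summands of $Y'$ are independent and symmetric, with squares at most 2. Consequently

$$
\mathbb EY'^2=\|b'\|^2/2\ge1/16,\qquad\mathbb EY'^4\le3(\mathbb EY'^2)^2+2\,\mathbb EY'^2\le35(\mathbb EY'^2)^2 .
$$

The Paley–Zygmund inequality gives $\mathbb P(|Y'|\ge1/8)\ge\frac9{16\cdot35}\ge\frac1{64}$.

Flipping the signs $\sigma_q$ for which $b'(i_q)\ne0$ shows that $(Y',Y'')$ and $(-Y',Y'')$ have the same law. If $|Y'|\ge1/8$, at least one of the two numbers $|\pm Y'+Y''-\tau|$ is at least $1/8$. This proves (6).

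**Step 2: a fixed vector.** For a unit vector $f\in\mathbb R^n$, let $\mathcal F_f$ be the event that (i) holds and $\|P^\perp f\|\le c_2$. We claim that

$$
\mathbb P(\mathcal F_f)\le e^{-n/2000}.\tag{7}
$$

Let $W=\sqrt{R/n}\,V$. On $\mathcal F_f$, the singular values of $W$ lie in $[2^{-1/2},2^{1/2}]$. So $Pf=W^Ta$ for some $a$ with $1/2\le\|a\|\le2$. Fix a $c_2$-net of this shell, contained in it, with at most $5000^R$ points. On $\mathcal F_f$, some net point $a_0$ satisfies $\|f-W^Ta_0\|\le3c_2$.

For a fixed $a_0$, the coordinates of $f-W^Ta_0$ are independent. By (6), each has modulus at least $1/(16\sqrt n)$ with probability at least $1/128$. By the scalar Chernoff bound, at least $n/256$ of them do, except with probability at most $e^{-n/1024}$. In that case $\|f-W^Ta_0\|\ge1/256>3c_2$. Thus $\mathbb P(\mathcal F_f)\le5000^Re^{-n/1024}$, and (7) follows because $R=o(n)$.

**Step 3: a fixed matrix.** Let $A=\sum_j\nu_jf_jf_j^T$ be the spectral decomposition of a fixed non-zero PSD matrix. By (7) and Markov's inequality,

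$$
\sum_j\nu_j\mathbf 1_{\mathcal F_{f_j}}\le\tfrac12\operatorname{tr}A ,
$$

except with probability at most $2e^{-n/2000}$. When this and (i) both hold, $\operatorname{tr}(P^\perp A)\ge\frac12c_2^2\operatorname{tr}A$. There are at most $e^{C_1m_0\Lambda}=e^{n/4000}$ rounded components of order at most $m_0$, so a union bound proves (iii). ∎

### E.4 Lower bound

Fix an outcome satisfying Lemma 8, and let $k$ be the corresponding target. Suppose that a positive sum of size $N\le\varepsilon^{-2d/s}$, with parameters at most $\varepsilon^{-B}$, is within $\varepsilon$ of $k$. After rounding, it is within $2\varepsilon=\beta^2\lambda$.

Let $\lambda\hat G$ be its matrix on the coarse and fine points. Then $\hat G$ is PSD and entrywise within $\beta^2$ of $G$. Write $\hat G$ as the Gram matrix of the columns of $[\,\sqrt t\,\hat U\ \ \hat V\,]$.

**From entrywise error to nuclear error.** The vector $u=(-t^{-1/2}z_y,\,e_y)$ has $\ell_1$ norm 2 and satisfies $Gu=0$. Hence

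$$
\|\hat v_y-\hat Uz_y\|^2=u^T(\hat G-G)u\le4\beta^2 .
$$

So $\|\hat V-\hat UZ\|_F\le2\beta\sqrt n$, while $\|\hat V\|_F\le\sqrt{3n}$. Using $\|X^TY\|_*\le\|X\|_F\|Y\|_F$, we get

$$
\|\hat V^T\hat V-Z^T\hat U^T\hat UZ\|_*\le2\beta\sqrt n\,\big(2\sqrt{3n}+2\beta\sqrt n\big)\le11\beta n .
$$

The matrix $\hat U^T\hat U-U^TU$ has $2R$ rows and entries of modulus at most $\beta^2/t$. Its nuclear norm is therefore at most $(2R)^{3/2}\beta^2/t\le3\beta^2R$. Since $\|Z\|^2\le n/R$, the matrix $A=\hat V^T\hat V$ satisfies

$$
\|A-V^TV\|_*\le14\beta n.\tag{8}
$$

**Counting components of large order.** Write $A=\sum_rA_r$, where $\lambda A_r$ is the matrix of the $r$-th component on the fine points. Let $T=\{r:m_r>m_0\}$. By (8) and Lemma 8(i),

$$
\operatorname{tr}A\ge n/2-14\beta n,\qquad\operatorname{tr}(P^\perp A)\le14\beta n .
$$

For each $r\in T$ choose a top eigenvector of $A_r$, and let $\Pi$ be the orthogonal projection onto their span. Its rank is at most $|T|$. Since every $A_r$ is PSD,

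$$
\sum_{r\in T}\|A_r\|\le\operatorname{tr}(\Pi A)\le\frac{2n}R|T|+14\beta n .
$$

Now sum Lemma 8(ii) over $r\in T$ and Lemma 8(iii) over $r\notin T$. This gives

$$
\frac n2-14\beta n\le28c_2^{-2}\beta n+32\Big(\frac{2n}R|T|+14\beta n\Big).
$$

Fix $\beta$ so that $(462+28c_2^{-2})\beta\le1/4$. Then $|T|\ge R/256$, and therefore

$$
N\ge|T|\,m_0\ge c\,nR/\Lambda\ge c\,\varepsilon^{-\theta_+}/\Lambda .
$$

This completes the proof of Th. 5. ∎
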